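\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\src}{\mathit{src}}
\newcommand{\own}{\mathit{own}}

\title{Two Lenses at a Time:\\The Limits of Strategy-Proof Perspective Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When several agents decide which of their perspectives to activate, an agent can gain by keeping an objection quiet. We ask what an institution can promise if it wants to remove this incentive. Agents own disjoint sets of perspectives, no agent attacks itself, and each wants an argument of its own accepted. The institution may use any randomised procedure whose verdicts are conflict-free and satisfy a weak form of reinstatement. We consider acceptance guarantees that depend on which agents attack an argument and which agents it attacks, and we determine exactly which of them a strategy-proof procedure can give. They are the guarantees given by lotteries over priority rules that invert blocked attacks and never tie three agents. In particular, with $n\ge 2$ agents, the best acceptance probability that can be promised to every unattacked argument is $2/n$. Hearing two agents chosen at random attains it. We also prove a theorem of Gibbard--Satterthwaite type for deterministic rules that return maximal conflict-free sets and ignore argument names, unrelated arguments and rejected arguments. Every such rule that is strategy-proof is a hierarchy of single agents and pairs.
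\end{abstract}

\section{Introduction}

Consider a review board that hears several departments. Each department has a proposal and a stock of objections, and it decides which objections to press. The platform group knows that a cost estimate from finance is flawed. It also knows that this estimate is what sinks the rival proposal from operations. So it says nothing, and the board decides on a record that one participant knows to be misleading.

The board would like a procedure under which silence never pays. It has a lot of freedom. It can rank the departments, decide case by case which objections count, reward those who contribute more, or draw lots. It would also like to assure participants that a good argument will succeed. The most modest assurance is that an argument to which nobody objects is likely to be accepted. How much can the board promise?

Sadowski and Chudziak~\cite{lens} isolate the lever at work here. In their context-dependent argumentation frameworks (CDAFs), a set of active perspectives and a priority determine which attacks succeed, and a blocked attack is inverted. They show that deactivation can rescue a target, and they point to mechanism design and to settings with several agents as the next questions. Earlier work on argumentation mechanism design takes grounded or preferred semantics and asks when it resists the hiding of arguments~\cite{rl08,rlt09,plr10}. This leaves open whether some other procedure does better.

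We study all procedures, randomised ones included, whose verdicts are conflict-free and satisfy a weak form of reinstatement. Agents do not attack themselves, and each cares about an argument of its own. A guarantee is a lower bound on the acceptance probability of an argument, in terms of the agents that attack it and the agents that it attacks. Our main result is that every strategy-proof procedure can be matched, on all these guarantees at once, by a very simple one (Theorem~\ref{thm:main}). Draw a priority over the agents in advance, with no three agents tied. Invert the attacks that it blocks, and take the grounded extension. Priority with inversion was introduced as one design among several. In this precise sense it cannot be improved on.

The theorem gives sharp bounds. With $n\ge2$ agents, unattacked arguments can be promised acceptance with probability $2/n$ and no more (Theorem~\ref{thm:two}). Under further standard principles, we also show that a deterministic strategy-proof rule must itself be a hierarchy of single agents and pairs (Theorem~\ref{thm:gs}).

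\section{Activation Mechanisms}
\label{sec:model}

Fix a set $N=\{1,\dots,n\}$ of agents. We use the admissible, complete and grounded semantics of Dung~\cite{dung}. We also use directionality: if no defeat enters a set $U$ from outside, then the grounded extension, or any complete extension, restricts on $U$ to an extension of the same kind of the subframework on $U$~\cite{bg07}.

\begin{definition}[Instance]
An \emph{instance} is a tuple $F=\langle\Args,R,\Pi,\src,\own\rangle$. Here $\Args$ is a finite set of arguments, $R\subseteq\Args\times\Args$ is the attack relation, $\Pi$ is a finite set of perspectives, $\src\colon\Args\to\Pi$, and $\own\colon\Pi\to N$. An argument \emph{belongs to} the owner of its perspective. No attack joins two arguments of the same agent, and no argument attacks itself. An \emph{activation} is a set $\rho\subseteq\Pi$. The arguments in $\Args_\rho=\src^{-1}(\rho)$ are \emph{active}.
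\end{definition}

Each agent activates some of its perspectives, and $\rho$ is the union of these choices. Two arguments are \emph{opponents} if either attacks the other. A set $E$ \emph{overrules} every opponent of a member of $E$.

\begin{definition}[Verdict]
A \emph{verdict} at $\rho$ is a set $E\subseteq\Args_\rho$ such that
\begin{itemize}
\item[(V1)] $E$ is conflict-free with respect to $R$, and
\item[(V2)] $E$ contains every active argument whose active opponents are all overruled by $E$.
\end{itemize}
\end{definition}

Neither condition mentions the direction of an attack. They allow every way of resolving conflicts by keeping, inverting or symmetrising attacks.

\begin{proposition}
\label{prop:verdict}
Let $D$ be any defeat relation on $\Args_\rho$ that has the same pairs of opponents as $R$ has on $\Args_\rho$. Every complete extension of $\langle\Args_\rho,D\rangle$ is a verdict. So is every maximal conflict-free subset of $\Args_\rho$.
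\end{proposition}

\textit{Proof.} Condition (V1) is immediate. Let $E$ be complete and let $y$ be an active opponent of $e\in E$. Either $e$ defeats $y$, or $y$ defeats $e$ and then $E$ defeats $y$ by admissibility. So $E$ defeats every active argument that it overrules. An argument as in (V2) is therefore defended by $E$, and lies in $E$. If $E$ is maximal conflict-free, such an argument has no opponent in $E$, and again lies in $E$. $\qed$

\begin{definition}[Mechanism]
A \emph{mechanism} $g$ assigns to every instance $F$ and activation $\rho$ a probability distribution over the verdicts at $\rho$. Let $g(F,\rho,t)$ be the probability that the verdict contains $t$. The mechanism is \emph{strategy-proof} if
\begin{equation}
\label{eq:sp}
g(F,\rho',t)\le g(F,\rho,t)
\end{equation}
whenever $\rho'\subseteq\rho$, $t\in\Args_{\rho'}$, and every perspective in $\rho\setminus\rho'$ belongs to the owner of $t$.
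\end{definition}

The institution does not know which perspectives an agent is able to activate. Condition~\eqref{eq:sp} says that activating all of them is a dominant strategy for an agent who wants $t$ accepted. These are the focal-argument preferences of~\cite{rlt09}. The condition is required only in expectation.

\begin{definition}[Guarantee]
A \emph{case} is a triple $c=(i,S,T)$ with $i\in N$ and $S\subseteq T\subseteq N\setminus\{i\}$. An active argument of agent $i$ \emph{falls under} $c$ if its active attackers all belong to agents in $S$ and its active opponents all belong to agents in $T$. The \emph{guarantee} $q_g(c)$ is the infimum of $g(F,\rho,t)$ over all $F,\rho,t$ such that $t$ falls under $c$ at $\rho$.
\end{definition}

For example, $q_g(i,\emptyset,N\setminus\{i\})$ is the probability promised to each unattacked argument of agent $i$.

\paragraph{Priority rules.}
A \emph{priority} is a map $\pi\colon N\to\mathbb N$. Arguments inherit the priority of their owner. We identify priorities that give the same ranking, so there are finitely many. A priority is \emph{thin} if no three agents are tied. The \emph{priority rule} $P_\pi$ applies the defeat rule of~\cite{lens} to the active arguments. It keeps an attack if the attacker has at least the priority of the target, inverts it otherwise, and returns the grounded extension. We say that $\pi$ \emph{covers} the case $(i,S,T)$ if
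\[
\pi(i)>\pi(k)\ \text{ for all }k\in S,\qquad \pi(i)\ge\pi(k)\ \text{ for all }k\in T .
\]

\begin{proposition}
\label{prop:priority}
If $\pi$ is thin, then $P_\pi$ is strategy-proof. It accepts every argument that falls under a case covered by $\pi$.
\end{proposition}

\textit{Proof.} An argument that falls under a covered case has no defeater, so it is accepted. Now let $\rho'\subseteq\rho$ differ only in perspectives of agent $i$, and let $G'$ and $G$ be the two grounded extensions. No defeat points from a lower priority to a higher one. By directionality, $G'$ and $G$ agree on arguments of priority above $\pi(i)$.

We show that every argument $t\in G'$ of agent $i$ lies in $G$, by induction on the stage at which $t$ enters the fixpoint iteration for $G'$. Let $y$ defeat $t$ at $\rho$. Then $y$ does not belong to $i$, so it defeats $t$ at $\rho'$ too. Hence $y$ is defeated by some $x$ that entered $G'$ before $t$. If $x$ has priority above $\pi(i)$, then $x\in G$. Otherwise $x$, $y$ and $t$ have the same priority. At most two agents share it, and the owner of $y$ owns neither $x$ nor $t$. So $x$ belongs to $i$, and $x\in G$ by induction. Thus $G$ defends $t$, and $t\in G$. $\qed$

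\paragraph{Design choices.}
A mechanism may read the names of arguments, inspect the inactive part of the instance, and treat agents unequally. We assume no independence or symmetry principle before Section~\ref{sec:gs}. Attacks within an agent are excluded because they make~\eqref{eq:sp} unsatisfiable. Two conflicting arguments of one agent, in different perspectives, are each accepted with certainty when activated alone, so both would have to be accepted together. Finally, a verdict rules only on active arguments. This agrees with the model of~\cite{lens} under a constant priority, where no inactive argument defeats an active one~\cite{removal}. Under other priorities, that model lets inactive arguments keep some defeating power. Theorem~\ref{thm:two} covers this reading as well.

\section{A Worked Example}
\label{sec:example}

\paragraph{Setup.}
There are three agents and six arguments, each with its own perspective (Table~\ref{tab:example}). The proposals $t_1$ and $t_2$ are rivals. Agent~3 objects to both. Each proposer can refute the objection to the other's proposal.

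\begin{table}[h]
\centering
\small
\begin{tabular}{cccc}
\toprule
Argument & Agent & Attacked by & Attacks\\
\midrule
$t_1$ & 1 & $t_2,a_2$ & $t_2$\\
$t_2$ & 2 & $t_1,a_1$ & $t_1$\\
$a_1$ & 3 & $x_1$ & $t_2$\\
$a_2$ & 3 & $x_2$ & $t_1$\\
$x_1$ & 1 & --- & $a_1$\\
$x_2$ & 2 & --- & $a_2$\\
\bottomrule
\end{tabular}
\caption{The six arguments and their owners.}
\label{tab:example}
\end{table}

\paragraph{Result 1: grounded semantics rewards silence.}
Agent~1 gets $t_1$ accepted by withholding $x_1$.

\textit{Proof.} With everything active, the grounded extension is $\{x_1,x_2\}$. Without $x_1$ it is $\{a_1,x_2,t_1\}$. $\qed$

\paragraph{Result 2: changing the semantics does not help.}
If a strategy-proof mechanism accepts each unattacked argument with probability at least $p$, then $p\le 3/4$.

\textit{Proof.} Without $x_1$, the arguments $a_1$ and $x_2$ are unattacked. Both are accepted with probability at least $2p-1$. They then overrule $t_2$ and $a_2$, so $t_1$ is accepted by (V2). By~\eqref{eq:sp}, $t_1$ is accepted with probability at least $2p-1$ when everything is active. The same holds for $t_2$. By (V1), $2(2p-1)\le 1$. $\qed$

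The example leaves a lot of room, and it says nothing when $p\le 3/4$. A mechanism might honour unattacked arguments half of the time and use the other half to compensate agents for speaking. Since~\eqref{eq:sp} constrains only expectations, we cannot just condition on the first half. The next section shows that such compensation improves no guarantee.

\section{Strategy-Proof Guarantees}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $q$ assign a number in $[0,1]$ to every case. The following are equivalent.
\begin{enumerate}
\item Some strategy-proof mechanism $g$ has $q_g(c)\ge q(c)$ for every case $c$.
\item Some probability distribution $\lambda$ over thin priorities has $\lambda\{\pi:\pi\text{ covers }c\}\ge q(c)$ for every case $c$.
\end{enumerate}
\end{theorem}

That 2 implies 1 follows from Proposition~\ref{prop:priority}: draw $\pi$ from $\lambda$ and run $P_\pi$. This mechanism stays strategy-proof even if $\pi$ is announced before the agents move.

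For the converse we build one large instance with a grid of activations. At each grid point, every case has a witness argument that falls under it. We show that at a random grid point, with high probability, a single thin priority covers all the cases whose witnesses are accepted. Compensation is ruled out by a telescoping sum. It would have to raise some probability at step after step of the grid, and a probability cannot rise by more than 1.

\paragraph{Obstructions.}
We first describe what can prevent a set of cases from being covered. A \emph{clash} is a pair of cases $(i,S,T)$, $(k,S',T')$ with $k\in S$ and $i\in T'$. For $i\ne k$, a \emph{detour} from $i$ to $k$ is a pair of cases $(i,S,T)$, $(j,S',T')$ with $j\in T$ and $k\in T'$. A \emph{ring} of length $r\ge2$ consists of distinct agents $i_1,\dots,i_r$ and a detour from $i_a$ to $i_{a+1}$ for each $a$, where $i_{r+1}=i_1$. There are finitely many rings. A set of cases \emph{contains} a clash or a ring if it contains all the cases involved.

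\begin{lemma}
\label{lem:cover}
If a set $K$ of cases contains no clash and no ring, then one thin priority covers every case in $K$.
\end{lemma}

\textit{Proof.} Form a digraph on $N$ with an arc from $i$ to $k$ whenever some $(i,S,T)\in K$ has $k\in T$. Suppose a strong component has at least three agents. If it has a directed cycle of length at least three, then walking around the cycle two steps at a time gives a ring. Otherwise every arc of the component lies on a cycle of length two. The component then has distinct agents $i,j,k$ with arcs in both directions between $i$ and $j$ and between $j$ and $k$. This gives a ring on $i$ and $k$.

So all strong components have at most two agents. Give each component its own priority value, decreasing along arcs between components. This priority is thin. Let $(i,S,T)\in K$. Then $\pi(i)\ge\pi(k)$ for all $k\in T$. If $\pi(i)=\pi(k)$ for some $k\in S$, then $\{i,k\}$ is a component. There is then an arc from $k$ to $i$, which gives a clash. $\qed$

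\paragraph{Arguments and activations.}
The arguments of our instance come in \emph{classes}, and each class has an owner.
\begin{itemize}
\item For each case $c=(i,S,T)$ there is a \emph{witness class} $h_c$, owned by $i$.
\item For each ring, with agents $i_1,\dots,i_r$, there are new \emph{auxiliary classes} $u_1,\dots,u_r$ and $x_1,\dots,x_{r-2}$. The classes $u_a$ and $x_a$ are owned by $i_a$. We write $w$ for $u_r$.
\end{itemize}
Let $\Sigma$ be the set of all auxiliary classes of all rings. It depends only on $n$. Fix an integer $L\ge2$ and let $Z=\{1,\dots,L\}^\Sigma$. So a point $z\in Z$ has one coordinate $z(v)$ for each auxiliary class $v$. Let $e_v$ be the unit vector of that coordinate.

Every class $b$ has one argument $b^z$ for each $z\in Z$, and every argument has its own perspective. For $m\in Z$, define the activation $\rho_m$ as follows:
\[
b^z\text{ is active at }\rho_m\quad\text{iff}\quad z(v)\le m(v)\text{ for all }v\in\Sigma\text{ with the same owner as }b .
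\]
Every $b^m$ is active at $\rho_m$. Moving from $\rho_m$ to $\rho_{m-e_v}$ deactivates only arguments of the owner of $v$.

\paragraph{Attacks.}
For each clash $c=(i,S,T)$, $c'=(k,S',T')$, with $k\in S$ and $i\in T'$, let $h_{c'}^z$ attack $h_c^z$ for every $z$.

Each ring contributes two kinds of attacks between its auxiliary classes. In both, $z$ is the index of the attacker, $y$ is the index of the target, and $d=y-z$.
\begin{itemize}
\item[(A)] For $1\le a\le r-1$, the argument $u_a^z$ attacks $w^y$ iff all of the following hold:
\begin{itemize}
\item $d(u_a)>0$;
\item $d(u_\ell)=0$ for $a<\ell\le r-1$, and $d(x_\ell)=0$ for $1\le \ell\le r-2$;
\item $d(w)<0$ if $a=1$, and $d(u_{a-1})>0$ if $a\ge2$.
\end{itemize}
\item[(B)] For $1\le a\le r-2$, the argument $x_a^z$ attacks $u_{a+1}^y$ iff $d(x_a)>0$ and $d(u_a)<0$.
\end{itemize}
Each ring also contributes one \emph{guard} per detour. Let $(c,c')$ be a detour from $i$ to $k$, let $v$ be an auxiliary class of $i$, and let $b$ be an auxiliary class of $k$. The guard \emph{on $b$ along $v$} consists of the following attacks:
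\[
h_{c'}^z\text{ attacks }b^y\ \text{ iff }\ y(v)>z(v),\qquad\qquad
h_c^z\text{ attacks }h_{c'}^y\ \text{ iff }\ y(v)<z(v).
\]
Table~\ref{tab:guards} lists the guards of a ring. There are no other attacks. Every attack joins arguments of different agents, so this defines an instance $F_L$.

\begin{table}[h]
\centering
\small
\begin{tabular}{lcc}
\toprule
Detour & Guard on & Along\\
\midrule
from $i_a$ to $i_{a+1}$, for $1\le a\le r-2$ & $u_{a+1}$ & $x_a$\\
from $i_{r-1}$ to $i_r$ & $w$ & $u_{r-1}$\\
from $i_r$ to $i_1$ & $u_1$ & $w$\\
\bottomrule
\end{tabular}
\caption{The guards of a ring. For $r=2$ only the last two rows occur.}
\label{tab:guards}
\end{table}

\begin{lemma}
\label{lem:structure}
Let $m\in Z$.
\begin{enumerate}
\item For every case $c$, the witness $h_c^m$ falls under $c$ at $\rho_m$.
\item If $v\in\Sigma$ and $m(v)\ge2$, then every opponent of $v^m$ is an opponent of $v^{m-e_v}$.
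\end{enumerate}
\end{lemma}

\textit{Proof.} Let $c=(i,S,T)$. Clashes give $h_c^m$ attackers of agents in $S$ and targets of agents in $T$. Guards give it targets of agents in $T$, by the definition of a detour. An attacker that $h_c^m$ receives from a guard along $v$ has an index $z$ with $z(v)>m(v)$, and it has the same owner as $v$. So it is inactive at $\rho_m$.

For the second part, we check how the coordinate $v$ occurs in the attacks that involve the class $v$. It does not occur in a guard on $v$, since no guard is both on $v$ and along $v$. If $v=x_a$, or $v=u_a$ with $a<r$, it occurs only in the condition $d(v)>0$, with $v$ as the attacker. If $v=w$, it occurs only in the condition $d(w)<0$, with $w$ as the target. Each of these conditions stays true when $v^m$ is replaced by $v^{m-e_v}$. $\qed$

\paragraph{Slips.}
Let $E$ be a verdict at $\rho_m$. An auxiliary class $v$ \emph{slips} if $v^m\in E$, but $m(v)=1$ or $v^{m-e_v}\notin E$. The next lemma is the only place where the converse direction uses strategy-proofness.

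\begin{lemma}
\label{lem:slip}
Let $g$ be strategy-proof. Choose $m\in Z$ uniformly, and draw $E$ according to $g$ at $(F_L,\rho_m)$. Each $v\in\Sigma$ slips with probability at most $1/L$.
\end{lemma}

\textit{Proof.} Put $\alpha(m)=g(F_L,\rho_m,v^m)$. At a point $m$ with $m(v)=1$, the probability of a slip is $\alpha(m)$. Let $m(v)\ge2$. If $v^{m-e_v}\in E$, then $E$ overrules every opponent of $v^m$ by Lemma~\ref{lem:structure}, so $v^m\in E$ by (V2). The probability of a slip at $m$ is therefore
\[
\alpha(m)-g(F_L,\rho_m,v^{m-e_v})\;\le\;\alpha(m)-\alpha(m-e_v).
\]
The inequality is~\eqref{eq:sp} for the target $v^{m-e_v}$ and the activations $\rho_{m-e_v}\subseteq\rho_m$. Fix the other coordinates and sum over $m(v)=1,\dots,L$. The bounds telescope to a single value of $\alpha$, which is at most 1. $\qed$

\begin{lemma}
\label{lem:ring}
Let $E$ be a verdict at $\rho_m$ that contains $h_c^m$ for every case $c$ of some ring. Then an auxiliary class of that ring slips.
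\end{lemma}

\textit{Proof.} Suppose that none slips. Then $v^m\in E$ implies $v^{m-e_v}\in E$ for every auxiliary class $v$ of the ring. Consider a guard of the ring on $b$ along $v$, with detour $(c,c')$. Since $E$ contains $h_c^m$ and $h_{c'}^m$, it has two effects.
\begin{itemize}
\item[(G1)] Every $b^y$ with $y(v)>m(v)$ is overruled, because $h_{c'}^m$ attacks it.
\item[(G2)] Every opponent that $b^m$ receives from the guard is overruled. Such an opponent is an argument $h_{c'}^z$ with $z(v)<m(v)$, and $h_c^m$ attacks it.
\end{itemize}

\emph{Step 1: the classes $x_a$.} Let $1\le a\le r-2$. Every opponent of $x_a^m$ is an argument $u_{a+1}^y$ with $y(x_a)>m(x_a)$. It is overruled by (G1). So $x_a^m\in E$ by (V2), and hence $x_a^{m-e_{x_a}}\in E$. By (B), this argument attacks, and so $E$ overrules, every
\begin{equation}
\label{eq:dead}
u_{a+1}^y\quad\text{with}\quad y(x_a)\ge m(x_a)\ \text{ and }\ y(u_a)<m(u_a).
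\end{equation}

\emph{Step 2: the classes $u_a$.} We show that $u_a^m\in E$, and hence $u_a^{m-e_{u_a}}\in E$, for $a=r-1,\dots,1$ in this order. The opponents of $u_a^m$ are of three kinds. Those that come from the guard on $u_a$ are overruled by (G2). Those that come from (B) exist only for $a\ge2$. They are arguments $x_{a-1}^z$ with $z(u_{a-1})>m(u_{a-1})$. They are inactive, because $x_{a-1}$ and $u_{a-1}$ have the same owner.

The remaining opponents are the arguments $w^y$ that $u_a^m$ attacks under (A). For $a=r-1$ they have $y(u_{r-1})>m(u_{r-1})$, so they are overruled by (G1). For $a<r-1$, put $d'=y-(m-e_{u_{a+1}})$. The conditions of (A) on $y-m$ give $d'(u_{a+1})=1$ and $d'(u_a)>0$. They also give $d'(u_\ell)=0$ for $a+1<\ell\le r-1$, and $d'(x_\ell)=0$ for all $\ell$. So $d'$ satisfies (A) for $a+1$. Thus $w^y$ is attacked by $u_{a+1}^{m-e_{u_{a+1}}}$, which lies in $E$ by induction. All active opponents of $u_a^m$ are overruled, so $u_a^m\in E$ by (V2).

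\emph{Step 3: the class $w$.} The opponents of $w^m$ that come from the guard on $w$ are overruled by (G2). An opponent $u_1^z$ has $z(w)>m(w)$, so it is overruled by (G1) for the guard on $u_1$. An opponent $u_a^z$ with $2\le a\le r-1$ has $z(x_{a-1})=m(x_{a-1})$ and $z(u_{a-1})<m(u_{a-1})$, so it is overruled by~\eqref{eq:dead}. Hence $w^m\in E$, and so $w^{m-e_w}\in E$.

Now $E$ contains both $u_1^{m-e_{u_1}}$ and $w^{m-e_w}$. The difference of their indices is $d=e_{u_1}-e_w$, which satisfies (A) for $a=1$. So the first attacks the second, contrary to (V1). $\qed$

\medskip
\textit{Proof of Theorem~\ref{thm:main}.} It remains to show that 1 implies 2. Choose $m$ and $E$ as in Lemma~\ref{lem:slip}, and let $K=\{c:h_c^m\in E\}$. By Lemma~\ref{lem:structure}, $\Pr[c\in K]\ge q_g(c)$ for every case $c$. By (V1), $K$ contains no clash. By Lemmas~\ref{lem:slip} and~\ref{lem:ring}, it contains a ring with probability at most $|\Sigma|/L$. If it contains none, let $\pi$ be a thin priority that covers $K$, as given by Lemma~\ref{lem:cover}. Otherwise let $\pi$ be any thin priority. The distribution $\lambda_L$ of $\pi$ satisfies
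\[
\lambda_L\{\pi:\pi\text{ covers }c\}\ \ge\ q_g(c)-|\Sigma|/L\qquad\text{for every case }c.
\]
The $\lambda_L$ are distributions on a fixed finite set, and $\Sigma$ does not depend on $L$. Any limit point $\lambda$ as $L\to\infty$ satisfies statement 2. $\qed$

\medskip
If $g$ is deterministic, its guarantees are 0 or 1. Any priority in the support of $\lambda$ then covers every case that $g$ guarantees. For randomised mechanisms, the theorem turns the search for optimal guarantees into a finite linear program. For example, it measures how little the direction of an attack can count.

\begin{corollary}
Let $n\ge2$. Consider the unattacked arguments whose targets all belong to one agent. The largest acceptance probability that a strategy-proof mechanism can promise to each of them is
\[
\frac12+\frac{\lfloor n/2\rfloor}{n(n-1)} .
\]
\end{corollary}

\textit{Proof.} There are $n(n-1)$ cases $(i,\emptyset,\{k\})$. A thin priority covers $\binom n2$ of them, plus one for each tied pair. There are at most $\lfloor n/2\rfloor$ tied pairs, which gives the upper bound. A uniformly random thin priority with $\lfloor n/2\rfloor$ tied pairs attains it. $\qed$

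\paragraph{Two lenses.}
In Dung's theory, an argument is judged by its attackers and not by its targets. The corresponding guarantees are $q_g(i,S):=q_g(i,S,N\setminus\{i\})$. For these we can let inactive arguments keep their standing. A \emph{weak verdict} at $\rho$ is a conflict-free set $E\subseteq\Args$ that contains every active argument whose opponents, active or not, are all overruled by $E$. Every verdict is a weak verdict. By Proposition~\ref{prop:verdict} applied to all of $\Args$, so is every complete extension of every context of a CDAF with inversion. A mechanism with weak verdicts may therefore choose the whole defeat function as it likes, at random and after seeing $\rho$. We define strategy-proofness and guarantees as before.

\begin{theorem}
\label{thm:two}
Let $g$ be a strategy-proof mechanism with weak verdicts. There is a distribution $\mu$ over the sets $Q\subseteq N$ with $|Q|\le2$ such that
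\[
q_g(i,S)\ \le\ \mu\{Q: i\in Q,\ Q\cap S=\emptyset\}\qquad\text{for all }i\in N,\ S\subseteq N\setminus\{i\}.
\]
Conversely, for every such $\mu$, some strategy-proof mechanism guarantees the right-hand sides. In particular $\sum_i q_g(i,\emptyset)\le2$. For $n\ge2$, the best probability that can be promised to every unattacked argument is exactly $2/n$.
\end{theorem}

\textit{Proof.} Lemma~\ref{lem:slip} holds for weak verdicts, because its use of (V2) concerns an argument all of whose opponents are overruled. Lemma~\ref{lem:ring} holds for weak verdicts when $r=2$, because inactivity was used only for the classes $x_a$.

Choose $m$ and $E$ as before. Let $Q$ be the set of agents $i$ such that $h_c^m\in E$ for some case $c=(i,S,N\setminus\{i\})$. Suppose $Q$ has distinct members $i,j,k$, with such cases $c_i,c_j,c_k$. Then $(c_i,c_j)$ is a detour from $i$ to $k$, and $(c_k,c_j)$ is a detour from $k$ to $i$. They form a ring of length two. Hence $|Q|\ge3$ with probability at most $|\Sigma|/L$. If the witness of $(i,S,N\setminus\{i\})$ is in $E$, then $i\in Q$. Also $Q\cap S=\emptyset$, since otherwise the witnesses of a clash would both be in $E$. Replace $Q$ by $\emptyset$ when $|Q|\ge3$, and let $\mu$ be a limit point of the distribution of $Q$ as $L\to\infty$.

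For the converse, draw $Q$ from $\mu$. Run $P_\pi$ for a thin priority that ties the members of $Q$ and puts them above all other agents. This priority covers $(i,S,N\setminus\{i\})$ whenever $i\in Q$ and $Q\cap S=\emptyset$. Finally, $\sum_i\mu\{Q:i\in Q\}\le2$, and a uniformly random pair gives every agent $2/n$. $\qed$

\medskip
The same guarantees can be attained with the lever of~\cite{lens} alone. Draw $Q$, deactivate the perspectives of all other agents, and use a constant priority with grounded semantics. Agents outside $Q$ then have no influence. The active arguments of $Q$ receive no defeats from outside, so Proposition~\ref{prop:priority} applies to them. Thus a lens drawn by lot is an optimal defence against lenses chosen strategically.

Each hypothesis of the bound is needed. Without strategy-proofness, grounded semantics accepts all unattacked arguments. Without (V2), accepting exactly the unattacked active arguments is strategy-proof. Without (V1), so is accepting every active argument, which is what deleting all attacks does. The bound does survive a relaxation of strategy-proofness.

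\begin{corollary}
Let $n\ge3$ and $p\ge2/n$. Suppose a mechanism with weak verdicts accepts each unattacked argument with probability at least $p$, and never violates~\eqref{eq:sp} by more than $\eta\ge0$. Then
\[
\eta\ \ge\ \frac{np\,(np-1)(np-2)}{2\,n(n-1)(n-2)} .
\]
For fixed $p$, the right-hand side tends to $p^3/2$ as $n\to\infty$.
\end{corollary}

\textit{Proof.} The bound in Lemma~\ref{lem:slip} becomes $\eta+1/L$. Let $Q_0$ be the set of agents $i$ whose witness for $(i,\emptyset,N\setminus\{i\})$ is in $E$. Then $\mathbb E|Q_0|\ge np$. Any three agents give a ring of length two, which has two auxiliary classes. So all three lie in $Q_0$ with probability at most $2(\eta+1/L)$, and
\[
\mathbb E\binom{|Q_0|}{3}\le2\Bigl(\eta+\frac1L\Bigr)\binom n3 .
\]
The function that is $0$ for $s\le2$ and $s(s-1)(s-2)/6$ for $s\ge2$ is convex and nondecreasing, and equals $\binom s3$ at nonnegative integers. Apply Jensen's inequality and let $L\to\infty$. $\qed$

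\section{Deterministic Rules}
\label{sec:gs}

Theorem~\ref{thm:main} describes guarantees. It does not say that every strategy-proof mechanism is a lottery over priority rules, and that would be false. For example, rank the agents by their number of active arguments, break ties by index, and run the resulting priority rule. An agent that activates more can only move up, while the order of the others stays the same. So this mechanism is strategy-proof. But it lets unrelated arguments decide a dispute. We now exclude such effects and characterise the rules themselves.

A \emph{rule} $f$ is a deterministic mechanism whose verdict depends only on the subframework $H$ of active arguments and their owners, and which commutes with owner-preserving isomorphisms. We write $f(H)$ for the verdict. Each argument may have its own perspective, so strategy-proofness means that an agent who adds arguments to $H$ keeps all its accepted ones. A rule is \emph{regular} if
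\begin{itemize}
\item[(R1)] $f(H)$ is a maximal conflict-free set;
\item[(R2)] $f(H\sqcup H')=f(H)\cup f(H')$ for disjoint unions; and
\item[(R3)] $f(H-x)=f(H)$ whenever $x\notin f(H)$.
\end{itemize}
These are single-extension forms of naivety, non-interference~\cite{ccd12}, and irrelevance of rejected arguments~\cite{cvdt19}.

A \emph{hierarchy} is given by a thin priority and, for each priority level, a regular strategy-proof rule for the one or two agents on that level. It treats the levels from the top down. At each level it discards the arguments overruled by those already accepted, and applies the level's rule to the rest. A level with one agent accepts all that remain.

\begin{theorem}
\label{thm:gs}
A rule is regular and strategy-proof if and only if it is a hierarchy.
\end{theorem}

\textit{Proof.} A hierarchy inherits (R1)--(R3) level by level. An agent that adds arguments changes nothing on higher levels, and adds only its own arguments to the input of its level. So a hierarchy is strategy-proof.

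Conversely, let $f$ be regular and strategy-proof. Call an argument \emph{rejected} if it is not in the verdict. A \emph{star} is a framework with a centre and at least one leaf, in which the centre is the only opponent of each leaf. It is \emph{losing} if $f$ rejects its centre. We use two facts.
\begin{itemize}
\item[(a)] If $x$ is rejected in $H$, then $x$ and its accepted opponents form a losing star. Such opponents exist by (R1). Delete all other rejected arguments by (R3), and apply (R2).
\item[(b)] If $H$ contains a losing star whose leaves have no further opponents in $H$, then its centre is rejected in $H$. Otherwise the other opponents of the centre are rejected. Deleting them by (R3) makes the star a component whose centre is accepted, contrary to (R2).
\end{itemize}

\emph{Step 1: the priority.} Write $i\Rightarrow k$ if some losing star has a centre of agent $k$ and only leaves of agent $i$. The framework with a single attack shows that any two distinct agents are related in at least one direction. A losing star is \emph{minimal} if deleting any one leaf makes the centre accepted. Every losing star contains a minimal one with the same centre. We claim:
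\begin{itemize}
\item[(c)] If $i\Rightarrow j\Rightarrow k$ and $i\neq k$, then no minimal losing star with a centre of agent $i$ has a leaf of agent $k$.
\end{itemize}
Suppose such a star has centre $t$ and such a leaf $b$. Make $b$ the centre of a losing star with new leaves of agent $j$. Make each of these the centre of a losing star with new leaves of agent $i$. Let $X$ be the set of these last leaves, and let $H$ be the whole framework. In $H$, the new arguments of $j$ are rejected by (b). Deleting them leaves the original star as a component, so $t\notin f(H)$. In $H-X$, the argument $b$ is rejected by (b). Deleting it gives $t\in f(H-X)$, by minimality. This contradicts strategy-proofness and proves (c).

By (c), the relation $\Rightarrow$ has no directed triangle. It has no longer directed cycle either. Indeed, the first and third agents of such a cycle are related, which gives a triangle or a cycle that is shorter by one. So within a strong component, all agents are related in both directions, and there are at most two of them. Ordering the components gives a thin priority $\pi$ such that $i\Rightarrow k$ implies $\pi(i)\ge\pi(k)$. Consequently $\pi(i)>\pi(k)$ implies $i\Rightarrow k$.

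\emph{Step 2: lower arguments cannot reject a higher one.} Suppose a losing star has a centre of agent $i$ and only leaves of lower priority. We may take it to be minimal. Its leaves do not all belong to one agent $j$, since that would give $j\Rightarrow i$. So it has leaves of two distinct agents $j$ and $k$ with $j\Rightarrow k$. Since $i\Rightarrow j$, this contradicts (c). By (a), every rejected argument therefore has an accepted opponent of at least its own priority. Let $U$ be the set of arguments of $H$ whose priority is at least some threshold. It follows that $f(H)\cap U$ is a maximal conflict-free subset of $U$.

\emph{Step 3: lower arguments have no influence.} Let $x\notin U$ belong to agent $k$. Put $J=f(H)\cap U$ and $J'=f(H-x)\cap U$. For each $a\in U\setminus(J\cap J')$, create a new argument $p_a$ of agent $k$ that attacks $a$ and has no other opponent. If $a\notin J$, then $p_a\in f(H+p_a)$. Otherwise (R3) would give $f(H+p_a)=f(H)$, a set that contains neither $a$ nor $p_a$, contrary to (R1). In the same way, $a\notin J'$ implies $p_a\in f(H-x+p_a)$.

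Let $H^*$ be $H$ with all the $p_a$ added. It arises from each of these frameworks by adding arguments of $k$. By strategy-proofness, $f(H^*)$ contains every $p_a$. Hence $f(H^*)\cap U\subseteq J\cap J'$. By Step~2, the sets $f(H^*)\cap U$, $J$ and $J'$ are all maximal conflict-free subsets of $U$. So $J=J'$. Deleting the arguments outside $U$ one at a time gives $f(H)\cap U=f(H|_U)$.

\emph{Step 4: the levels.} Fix a level, and let $U$ consist of the arguments on or above it. In $H|_U$, delete the rejected arguments above the level. Also delete the arguments on the level that have an accepted opponent above it. By (R3) the verdict is unchanged. The accepted arguments above the level are now isolated. By (R2), the verdict on the level is the value of $f$ on the remaining arguments of that level. So $f$ is the hierarchy whose level rules are the restrictions of $f$. $\qed$

\medskip
Under a regular strategy-proof rule, then, the direction of an attack can matter only inside fixed, disjoint pairs of agents. Between all other agents, conflicts are decided by rank.

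\section{Discussion}

The closest earlier work is on argumentation mechanism design. Rahwan and Larson~\cite{rl08} introduced the model in which agents hide arguments, and gave a condition on the attack graph under which grounded semantics is strategy-proof. Rahwan, Larson and Tohm\'e~\cite{rlt09} characterised strategy-proofness of grounded semantics for focal arguments. The manipulation in Result~1 is their indirect self-defeat, and Proposition~\ref{prop:priority} rests on the same idea. Pan, Larson and Rahwan~\cite{plr10} showed that, in general, no strategy-proof mechanism selects among preferred extensions without bias. These results concern particular semantics. Theorem~\ref{thm:main} ranges over all mechanisms that satisfy (V1) and (V2), and it identifies the best guarantees among them. The rules that attain these guarantees are not new. Inversion of blocked attacks comes from preference-based argumentation~\cite{av14}, and its combination with perspectives from~\cite{lens}. The follow-up~\cite{removal} compares inversion with deletion for a single manipulator.

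Social choice supplies the pattern of the results. Theorem~\ref{thm:gs} resembles the theorem of Gibbard and Satterthwaite~\cite{gibbard73,satterthwaite}, with the threshold at three agents instead of three alternatives. Theorem~\ref{thm:two} resembles Gibbard's decomposition of strategy-proof random voting schemes into schemes that involve one voter or two alternatives~\cite{gibbard77}. Serial dictatorships, and hierarchies of singletons and pairs, also arise in house allocation~\cite{svensson,ekp02}. Agents who hide vertices of a graph appear in kidney exchange~\cite{afkp15}. Our proofs use none of these results. The spreading of power around a ring is in the spirit of the contagion step in proofs of Arrow's theorem, and averaging over a large box is a standard way to obtain approximate invariance. The new ingredient is the instance $F_L$, which turns a constraint on expected values into a constraint on almost every individual verdict.

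Some questions are not settled here. Our guarantees look at the opponents of an argument and no further. We do not characterise guarantees that depend on longer chains of defence. Our agents have focal arguments. Agents who maximise the number of their accepted arguments impose a weaker incentive constraint, and Lemma~\ref{lem:slip} does not apply to them. The instance $F_L$ is large and dense, so better guarantees may be possible when each argument has few opponents. Finally, we give only a lower bound on the gain $\eta$ that must be tolerated in order to promise a given $p>2/n$. The exact trade-off would tell an institution what it can buy by accepting a small incentive to stay silent.

\end{document}
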